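# When is the colored $G$-Wishart prior proper?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colored $G$-Wishart distribution is the conjugate prior behind Bayes factors for colored graphical Gaussian models. It is usually defined for every shape parameter $\delta>0$, but its normalizing constant can be infinite. We show that the prior is proper exactly when $\delta$ exceeds a critical value $\delta_G$. For graphs whose vertex color classes have at most $m$ elements, the critical values are precisely the rationals in $[0,2-2/m]$, and we characterize the graphs at the upper end. If only the edges or only the vertices are colored, $\delta_G$ is explicit. If both are colored, it is universal: up to an explicit affine map, the real log canonical threshold of any system of integer polynomials with a nonempty compact real zero set is the critical value of a colored tree. For each fixed $\delta\in(0,2)$, deciding whether the prior is improper is hard for the existential theory of the reals, and hence NP-hard. This holds for trees, and also for graphs with vertex classes of bounded size.

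*Keywords:* Colored $G$-Wishart distribution; Existential theory of the reals; Improper prior; Real log canonical threshold

## 1 Introduction

The colored graphical models of Højsgaard and Lauritzen (2008) describe a Gaussian vector through zeros and equalities among the entries of its precision matrix. Li, Gao and Massam (2020) select among these models by Bayes factors. They give each colored graph a colored $G$-Wishart prior with shape parameter $\delta>0$, and they use a double reversible jump sampler in which the normalizing constants cancel. Their search can therefore visit arbitrary colored graphs without computing any of these constants. It still requires the constants to be finite.

Finiteness for $\delta>2$ follows from Diaconis and Ylvisaker (1979), and this covers the value $\delta=3$ in the experiments of Li et al. Smaller values also matter. For instance, the objective procedure of Carvalho and Scott (2009) corresponds to $\delta=1$. For uncolored graphs every $\delta>0$ is allowed, as one sees from the Cholesky representation of Atay-Kayis and Massam (2005).

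For colored graphs, the allowed range has been found by evaluating the constant in special cases. Massam, Li and Gao (2018) treat several families, note that one colored star needs more than $\delta>0$, and leave the general case unresolved. Graczyk et al. (2022) treat complete graphs colored by a permutation group. The most general criterion we know is Theorem 4.14 of Chojecki et al. (2026). It applies to their Block-Cholesky spaces, which include all decomposable graphs colored by a permutation group. For a general colored graph, they assume that the constant is finite.

Here we study the allowed range for arbitrary colored graphs. We obtain the sharp bound in terms of the vertex class sizes, its equality case, and the full set of possible critical values. Our main results show that colored trees already encode the integrability exponents of arbitrary polynomial singularities. Unless P = NP, no efficiently checkable criterion extends the earlier ones to all colored trees.

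Section 2 fixes notation, and Section 3 describes the critical value. Universality and hardness are the subjects of Sections 4 and 5. Section 6 returns to the graphs of Li et al. Proofs of the theorems are collected in the Appendix.

## 2 Preliminaries and notation

A colored graph $G$ is a simple graph on $p$ vertices with a partition of its vertices, and a partition of its edges, into color classes. The cone $P_G$ consists of the positive definite matrices $K$ that vanish on non-edges and are constant on each class, with vertices corresponding to diagonal entries. The model is $X\sim N_p(0,K^{-1})$ with $K\in P_G$. We use the same symbol for a color and for the corresponding entry of $K$, and $dK$ is Lebesgue measure in these coordinates.

For a positive definite matrix $D$, the colored $G$-Wishart prior has normalizing constant
$$
I_G(\delta,D)=\int_{P_G}|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}(KD)\}\,dK .
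$$
The prior is *proper* if this integral is finite.

Let $m_G$ be the largest size of a vertex class. A vertex or edge is *private* if it is alone in its class. A *private leaf* is a private vertex of degree one whose edge is also private. We call a vertex class $U$ an *i.i.d. class* if the variables $X_i$, $i\in U$, are independent and identically distributed under every $K\in P_G$.

## 3 The critical shape parameter

**Theorem 3.1.** *For every colored graph $G$ there is a rational number $\delta_G$ such that, for every positive definite $D$, the prior is proper if and only if $\delta>\delta_G$. It satisfies*
$$
0\le\delta_G\le 2-2/m_G .
$$
*Equality holds on the right if and only if $G$ has an i.i.d. class of size $m_G$.*

In particular, a value of $\delta$ is valid for all colored graphs on $p$ vertices exactly when $\delta>2-2/p$. The equality case has the following consequence.

**Corollary 3.2.** *If $G$ is connected and $m_G\le2$, the prior with $\delta=1$ is proper.*

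Indeed, let $A$ be the adjacency matrix. For small $\varepsilon>0$, the matrix $I-\varepsilon A$ lies in $P_G$ and its inverse has positive entries, so no class of size two is i.i.d. The corollary covers the connected models for paired data of Ranciati et al. (2021), whether decomposable or not.

By Theorem 3.1, coloring only the edges leaves $\delta_G=0$. Coloring only the vertices also gives a simple answer. Write $\deg(U)$ for the sum of the degrees of the vertices in $U$.

**Theorem 3.3.** *If all edges of $G$ are private, then, with $U$ ranging over the vertex classes,*
$$
\delta_G=\max\Big\{0,\ \max_U\Big(2-\frac{2+\deg(U)}{|U|}\Big)\Big\}.
$$

For bounded $m_G$ this formula takes finitely many values. With both kinds of color, every value permitted by Theorem 3.1 appears.

**Theorem 3.4.** *For every $m\ge1$, each rational number in $[0,2-2/m]$ is the critical value of a colored forest with $m_G=m$.*

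## 4 Universality of colored trees

Let $f=(f_1,\dots,f_k)$ be polynomials in $r\ge1$ variables whose common real zero set is compact. Their *real log canonical threshold* is
$$
\rho(f)=\sup\{\sigma>0:\ \|f\|^{-\sigma}\text{ is locally integrable on }\mathbb R^r\}.
$$
It is infinite if $f$ has no real zero, and it lies in $(0,r]$ otherwise. This invariant governs marginal likelihoods in singular statistical models (Watanabe, 2009; Lin, 2017). Colored graphical models are regular exponential families, yet every such invariant appears at the boundary of one of their cones.

**Theorem 4.1.** *Let $f_1,\dots,f_k$ have integer coefficients and degree at most two. Suppose that their common real zeros lie in $(-R,R)^r$, where $R$ is a positive integer. For every integer $M\ge2$ there is a colored tree $G$ of diameter four with*
$$
\delta_G=\max\Big\{0,\ \frac{2M-2r-3-2\rho(f)}{M+2k+2r}\Big\}.
$$
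*The tree can be constructed in time polynomial in $M,k,r,R$ and the largest absolute coefficient of $f$.*

For $M\ge2r+2$, the number $\delta_G$ determines $\rho(f)$. The statement is in the spirit of the universality theorem of Mnëv (1988).

The restriction on the degree is harmless. If $v\in\mathbb R^j$ consists of new variables, then
$$
\rho(f,v)=\rho(f)+j, \tag{1}
$$
because $\int_{\|v\|<1}(a+\|v\|)^{-\sigma}dv$ has order $a^{j-\sigma}$ for $\sigma>j$ and bounded $a>0$. Now replace a product $z_iz_j$ by a new variable $z'$, and append the polynomial $v=z'-z_iz_j$. The zero set stays compact, and the norm of the new system is locally comparable to $\|f\|+|v|$. Repeating this step makes any system quadratic and raises $\rho$ by a known integer.

The tree is assembled from stars. Eliminating the leaves of a star leaves at its center a Schur complement that is bilinear in the squared edge entries and the reciprocal leaf entries. We arrange for $M$ stars to have the same Schur complement $u$, and for other stars to have Schur complements $u\pm q_l$, where the forms $q_l$ encode $f$. Positive definiteness then allows the factor $u^M$ of the determinant to approach zero only where all the $q_l$ do.

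## 5 Complexity of deciding propriety

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations. It contains NP. We say that it is *$\exists\mathbb R$-hard to distinguish* $\delta_G>\lambda$ from $\delta_G=0$ if a polynomial-time map sends solvable systems to graphs of the first kind and unsolvable systems to graphs of the second kind.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$.*

(i) *Among colored trees, it is $\exists\mathbb R$-hard to distinguish $\delta_G>2-\varepsilon$ from $\delta_G=0$.*

(ii) *For each $m\ge4$, among colored graphs with $m_G\le m$, it is $\exists\mathbb R$-hard to distinguish $\delta_G>2-\frac{2}{m-2}-\varepsilon$ from $\delta_G=0$.*

Thus, unless P = NP, no polynomial-time algorithm approximates $\delta_G\in[0,2)$ with a fixed additive error smaller than one. For graphs with $m_G\le m$ we obtain the following picture.

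| Shape parameter | Status of the prior |
|---|---|
| $\delta>2-2/m$ | always proper |
| $\delta=2-2/m$ | proper exactly when there is no i.i.d. class of size $m$ |
| $0<\delta<2-2/(m-2)$, $m\ge4$ | impropriety is $\exists\mathbb R$-hard to decide |
| $\delta\le0$ | never proper |

At $\delta=1$, hardness already holds for $m=5$. This also bears on the default $\delta=3$. Under that prior, the generalized variance $|K^{-1}|$ has mean $I_G(1,D)/I_G(3,D)$. The mean is finite for every uncolored graph, while for colored trees it is NP-hard to decide whether it is infinite.

## 6 Examples

Figure 1(e) of Li et al. (2020) has three vertices, the single edge $\{1,2\}$ and the vertex class $\{2,3\}$. Theorem 3.3 gives $\delta_G=1/2$, in agreement with the factor $\Gamma(\delta-\frac12)$ in their Theorem 6.1. The other four graphs of that figure have $\delta_G=0$.

Next take the star on eight vertices and merge its colors step by step.

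| Coloring | $\delta_G$ |
|---|---|
| all vertices and edges private | $0$ |
| leaves in one class, edges private | $5/7$ |
| all vertices in one class, edges private | $0$ |
| one vertex class and one edge class | $3/2$ |

The first three rows follow from Theorem 3.3, and the second and third agree with the closed forms of Massam et al. (2018). For the last row, let $t$ be the diagonal entry and $ty$ the edge entry. Then $|K|=t^p\{1-(p-1)y^2\}$ and $dK=t\,dt\,dy$, so $\delta_G=2-4/p$.

Propriety is therefore inherited neither by submodels nor by supermodels. The last row is the true model in Section 6.2.2 of Li et al., and it has no colored $G$-Wishart distribution with $\delta=1$.

Finally, for $r\ge3$ let $f=(z_2-z_1^2,\dots,z_r-z_{r-1}^2,z_r)$. By (1), $\rho(f)=r-1+2^{1-r}$. With $M=2r+1$, Theorem 4.1 gives a tree of size polynomial in $r$ whose critical value $(1-2^{2-r})/(6r+1)$ has a denominator exponential in $r$.

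## 7 Concluding remarks

A search over all colored graphs is safe in every dimension when $\delta\ge2$. For a smaller $\delta$, one can restrict the search to graphs whose vertex classes have fewer than $2/(2-\delta)$ elements. Theorem 5.1 shows that raising this limit by a small additive constant already makes it intractable to screen the candidate graphs.

We have not determined the complexity for $2-2/(m-2)\le\delta<2-2/m$, or for $0<\delta<2-2/m$ when $m\in\{2,3\}$.

## Appendix

### A.1 Two lemmas

Put $s=1-\delta/2$, $s_G=1-\delta_G/2$, and
$$
\Omega_G=\{K\in P_G:K_{ii}<1\text{ for all }i\},\qquad J_G(s)=\int_{\Omega_G}|K|^{-s}dK .
$$
On $\Omega_G$ all entries lie in $(-1,1)$ and $|K|\le1$, so $J_G$ is nondecreasing. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the graph and the exponents but not on the integration variables. The *pivot* of a vertex $v$ is its Schur complement $1/(K^{-1})_{vv}$.

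**Lemma A.1.** *$I_G(\delta,D)$ is finite if and only if $J_G(s)$ is finite.*

*Proof.* The exponential factor is bounded below on $\Omega_G$, which gives one direction. For the other, let $d=\dim P_G$ and let $\lambda>0$ be the least eigenvalue of $D$. Splitting according to $j-1\le\max_iK_{ii}<j$ and using homogeneity gives
$$
I_G(\delta,D)\le J_G(s)\sum_{j\ge1}j^{d-ps}e^{-\lambda(j-1)/2}.\qquad\square
$$

**Lemma A.2.** *Let $G$ arise from $G'$ by attaching $\ell$ private leaves to a vertex $v$, and let $s<1$. Integrating $|K|^{-s}\mathbf 1_{\Omega_G}$ over the $2\ell$ new coordinates gives $Cu^{\ell/2}|K'|^{-s}\mathbf 1_{\Omega_{G'}}$, where $u$ is the pivot of $v$ in the remaining matrix $K'$ and $0<C<\infty$.*

*Proof.* Write the leaf entries as $c_i\in(0,1)$ and the edge entries as $\sqrt{c_iu}\,\zeta_i$. For $K'\in\Omega_{G'}$, positive definiteness of $K$ means $\|\zeta\|<1$, and $|K|=|K'|(1-\|\zeta\|^2)\prod_ic_i$. The Jacobian is $u^{\ell/2}\prod_ic_i^{1/2}$. $\square$

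Restricting this integral to $\|\zeta\|^2<1/2$ changes only $C$, and ensures that the pivot of $v$ in $K$ is at least $u/2$.

To *damp* a vertex color $t$ with exponent $L$ is to add a new component, namely a star with a center of color $t$ and $2L$ private leaves. This enlarges the class by one vertex. By Lemma A.2, it multiplies the integrand by $Ct^{L-s}$.

### A.2 Proof of Theorem 3.1

*Rationality.* We use resolution of singularities in the following form (Atiyah, 1970; Watanabe, 2009, Chapter 2). Given finitely many nonzero real polynomials, each point has a neighborhood that is the image of a real analytic manifold under a proper analytic map with two properties. The map is an isomorphism outside null sets. In suitable local coordinates, each polynomial and the Jacobian are monomials times nonvanishing functions.

Apply this to the leading principal minors of $K$ and the polynomials $1-K_{ii}$. In each chart, $\Omega_G$ becomes a union of orthants, up to a null set. Since $\Omega_G$ is bounded, $J_G(s)$ is comparable to a finite sum of integrals
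$$
\int_{(0,1)^d}\prod_iy_i^{\alpha_i-s\beta_i}\,dy
$$
with nonnegative integers $\alpha_i,\beta_i$. It therefore converges exactly when $s$ is less than all the rationals $(\alpha_i+1)/\beta_i$ with $\beta_i>0$.

*Divergence.* Let $U$ be a vertex class of size $n$ and color $t$, and let $K_{-U}$ be the principal submatrix on the other vertices. An empty determinant is one. Then
$$
|K|=|K_{-U}|\,|tI-H|,
$$
where $tI-H$ is the Schur complement on $U$ and $H$ does not depend on $t$. Let $h_1\le\dots\le h_n$ be the eigenvalues of $H$. Since $(tI-H)^{-1}$ is the covariance matrix of $X_U$, the class is i.i.d. exactly when $H$ is always scalar.

Let the coordinates other than $t$ vary near those of $I/2$. Then $H$ is near zero, and $K\in\Omega_G$ for $h_n<t<1$. As $|K|\lesssim t-h_n$, we get $J_G(1)=\infty$, that is, $\delta_G\ge0$. If $U$ is i.i.d. of size $m=m_G$, then $|K|\lesssim(t-h_m)^m$, and so $J_G(1/m)=\infty$.

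*Convergence.* We integrate one variable at a time, as is usual for sublevel set estimates (compare Carbery et al., 1999). Let $t_1,\dots,t_\nu$ be the vertex colors and fix $\tau_1,\dots,\tau_\nu\in(p,p+1)$. Let $\Omega_j$ be the set of $K\in P_G$ with off-diagonal entries in $(-1,1)$, with $t_i=\tau_i$ for $i\le j$, and with $t_i<1$ for $i>j$. Give it Lebesgue measure in the remaining coordinates. Then $\Omega_0=\Omega_G$, and diagonal dominance gives $|K|\ge1$ on $\Omega_\nu$.

Raising $t_j$ to $\tau_j$ sends $K\in\Omega_{j-1}$ to some $K'\in\Omega_j$. For the class $U$ of color $t_j$, we have $-p<h_i<1$ and $|K'|=|K_{-U}|\prod_i(\tau_j-h_i)\lesssim|K_{-U}|$. Hence, for $s>0$,
$$
|K|^{-s}\lesssim|K'|^{-s}\prod_{i=1}^{n}(t_j-h_i)^{-s},\qquad h_n<t_j<1. \tag{2}
$$
The product is at most $(t_j-h_n)^{-ns}$, whose integral is bounded if $ns<1$. Downward induction on $j$ gives $J_G(s)<\infty$ for all $s<1/m$.

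*Strict inequality.* Suppose that no class of size $m$ is i.i.d., so that $m\ge2$. For each class $U$ of size $m$, some off-diagonal entry of $|K_{-U}|H$, or some difference of two diagonal entries, is a nonzero polynomial $Q_U$. Choose the $\tau_i$ so that substituting them makes none of these polynomials identically zero. On the bounded sets above, $|Q_U|\lesssim h_m-h_1$.

Assume that $|K'|^{-s'}$ is integrable on $\Omega_j$ for some $s'>1/m$. We show that the same holds on $\Omega_{j-1}$ with some exponent $s>1/m$. If $n<m$, then (2) allows any $s$ with $1/m<s<\min\{s',1/(m-1)\}$. If $n=m$, use
$$
t_j-h_1\ge(h_m-h_1)^{\theta}(t_j-h_m)^{1-\theta},\qquad 0<\theta<1 .
$$
For $1/m<s<1/(m-\theta)$, the integral of (2) over $t_j$ is then $\lesssim|K'|^{-s}|Q_U|^{-\theta s}$. For small $\theta$ we have $s<s'$, and by Hölder's inequality it suffices that $|Q_U|^{-\theta ss'/(s'-s)}$ be locally integrable. This exponent tends to zero with $\theta$, and sufficiently small negative powers of a nonzero polynomial are locally integrable. The induction gives $s_G>1/m$. $\square$

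### A.3 Proof of Theorem 3.3

Use the standard rescaling $K_{ij}=\sqrt{K_{ii}K_{jj}}\,R_{ij}$ (compare Uhler et al., 2018). Since the edges are private, $R$ ranges over all positive definite matrices with unit diagonal and the zero pattern of $G$. We obtain
$$
J_G(s)=\int|R|^{-s}dR\ \prod_U\int_0^1t^{\deg(U)/2-s|U|}\,dt .
$$
The first factor does not depend on the coloring. By Theorem 3.1 for the uncolored graph, it is finite for $s<1$. The factor for $U$ is finite exactly when $s<(2+\deg(U))/(2|U|)$. Together with $s_G\le1$, this proves the formula. $\square$

### A.4 Proof of Theorem 3.4

A single class of $m$ isolated vertices gives $2-2/m$. For the other values, let $m\ge2$ and fix integers $r,N\ge1$. A *block* has $m$ vertices of one color $t$. One of them is joined to $r$ private vertices $c_1,\dots,c_r$ by edges of colors $x_1,\dots,x_r$, and the others are isolated. Let $G$ consist of $N$ blocks with the same edge colors and disjoint vertex colors. Then $J_G(s)=\int g(x)^Ndx$, where
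$$
g(x)=\int_{(0,1)^r}\prod_jc_j^{-s}\int_{h<t<1}t^{-(m-1)s}(t-h)^{-s}\,dt\,dc,\qquad h=\sum_j\frac{x_j^2}{c_j}.
$$

Let $1/m<s<1$. By scaling, the inner integral is $\lesssim h^{1-ms}\le\|x\|^{2(1-ms)}$, and it vanishes for $\|x\|\ge1$. For $\|x\|<1/2$, the region $c_j>1/2$, $h<t<2h$ gives a lower bound for $g$ of the same order. Thus $J_G(s)<\infty$ exactly when $2N(ms-1)<r$. With Theorem 3.1, this yields
$$
\delta_G=\max\Big\{0,\ 2-\frac2m-\frac r{Nm}\Big\},
$$
and $r/N$ is an arbitrary positive rational. $\square$

### A.5 Proof of Theorem 4.1

*Step 1: bilinear forms.* For $\eta=(\eta_0,\dots,\eta_r)$, put
$$
S(\eta)=\sum_{i=0}^r\eta_i,\qquad Z_i(\eta)=2Rr\eta_i-RS(\eta)\quad(1\le i\le r).
$$
Let $\Delta=\{\eta\ge0:S(\eta)=1\}$. The map $Z$ sends $\Delta$ affinely and bijectively onto a simplex whose interior contains $(-R,R)^r$.

In each $f_l$, replace the monomials $1$, $z_i$ and $z_iz_j$ $(i\le j)$ by $S(\eta)S(\omega)$, $Z_i(\eta)S(\omega)$ and $Z_i(\eta)Z_j(\omega)$. Append the $r$ forms $Z_i(\eta)S(\omega)-S(\eta)Z_i(\omega)$. This gives $\kappa=k+r$ integer bilinear forms $q=(q_1,\dots,q_\kappa)$. Write $\|q\|=\max_l|q_l|$. On $\Delta\times\Delta$,
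$$
\|q(\eta,\omega)\|\asymp\|f(Z(\eta))\|+\|Z(\eta)-Z(\omega)\| .
$$
So the zeros of $q$ form a compact subset of the interior of $\Delta\times\Delta$. By (1), the integrability threshold of $\|q\|^{-\sigma}$ there is $\rho'=\rho(f)+r$.

*Step 2: the tree.* Take vertex colors $t,a_0,\dots,a_r$ and edge colors $x_0,\dots,x_r$. Put $y_i=x_i^2$ and $w_j=1/a_j$. Given a form $\phi=\sum\phi_{ij}y_iw_j$ with nonnegative integer coefficients, let $T(\phi)$ be the star with a center of color $t$ and, for each $i,j$, with $\phi_{ij}$ leaves of color $a_j$ attached by edges of color $x_i$. Its center has pivot $t-\phi(y,w)$.

Let $B$ be the largest absolute coefficient of $q$, and put $b=BS(y)S(w)$. Build $G$ as follows.

1. Take $M$ copies of $T(b)$.
2. For each $l$, take $T(b+q_l)$ and $T(b-q_l)$, and attach two private leaves to the center of each.
3. Damp each of $t,a_0,\dots,a_r$ with exponent $L$, where $L$ is one more than the number of vertices used in items 1 and 2.
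4. Add a private vertex, and join it to the center of every star by edges of one new color.

The result is a tree of diameter four, built within the stated time.

*Step 3: integrating out the auxiliary coordinates.* Let $c$ and $z$ be the vertex and edge entries from item 4, and let $K'$ be the matrix without that vertex. The centers lie in different components of the remaining forest. Hence $|K|=|K'|(c-z^2V)$, where $V$ is the sum of their reciprocal pivots in $K'$. For $s<1$, integration over $c$ and $z$ gives $CV^{-1/2}|K'|^{-s}$.

Put $u=t-b$. The stars in item 1 show that $V^{-1/2}\le u^{1/2}$. By Lemma A.2, $J_G(s)\lesssim\int_E W\,dt\,da\,dx$, where
$$
W=t^{L-s}\prod_ja_j^{L-s-sn_j}\ u^{1/2-Ms}\prod_l(u^2-q_l^2)^{1-s},
\qquad E=\{0<t,a_j<1,\ u>\|q\|\}.
$$
Here $q=q(y,w)$, and $n_j<L$ is the number of leaves of color $a_j$.

Conversely, let $E'$ be a subset of $E$ on which $u\ge2\|q\|$ and the $a_j$ are bounded away from zero. Restrict the private leaves as described after Lemma A.2. All centers then have pivots $\gtrsim u$, so $V^{-1/2}\gtrsim u^{1/2}$ and $J_G(s)\gtrsim\int_{E'}W$.

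*Step 4: the threshold.* Put $\sigma=(M+2\kappa)s-2\kappa-3/2$, which equals $M-3/2>0$ at $s=1$. By monotonicity, it suffices to consider $0<\sigma<M-3/2$.

Suppose that $\sigma<\rho'$. The exponents of the $a_j$ in $W$ are nonnegative, and $L-s>M>\sigma+1$. Hence
$$
W\le(t/u)^{\sigma+1}\lesssim1+(b/u)^{\sigma+1}.
$$
Set $\eta=y/S(y)$ and $\omega=w/S(w)$, so that $q(y,w)=(b/B)\,q(\eta,\omega)$. Since $b<1$ on $E$, integration over $\|q(y,w)\|<u<1$ leaves at most a constant times
$$
1+\|q(\eta,\omega)\|^{-\sigma}.
$$
It remains to integrate this over $\|x\|<1$ and $a\in(0,1)^{r+1}$. The induced measure on $\Delta\times\Delta$ is finite and has a locally bounded density in the interior. Indeed, $\eta$ has a Dirichlet$(\frac12,\dots,\frac12)$ law, and $\omega$ is the image of $a/S(a)$, which has bounded density, under a diffeomorphism of the open simplex. By Step 1, $J_G(s)<\infty$.

Suppose that $\sigma>\rho'$. Choose a zero $(\eta^*,\omega^*)$ at which $\|q\|^{-\sigma}$ is not locally integrable. It is the image of a point $(x^*,a^*)$ with $x_i^*>0$, $0<a_j^*<1$ and $b<1/2$. Near that point, $(\eta,\omega,S(y),S(w))$ are smooth coordinates. Define $E'$ by restricting $(x,a)$ to a small neighborhood and requiring $2\|q\|<u<3\|q\|$. There $t\ge b$ is bounded below, so $W\gtrsim u^{-\sigma-1}$. The integral over $u$ is $\gtrsim\|q\|^{-\sigma}$, and thus $J_G(s)=\infty$.

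We conclude that
$$
s_G=\min\Big\{1,\ \frac{\rho'+2\kappa+3/2}{M+2\kappa}\Big\},
$$
which is the stated formula. $\square$

### A.6 Proof of Theorem 5.1

We reduce from ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). An instance is a list of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_h$ and $\xi_i\xi_j=1$. The question is whether it has a solution with every $\xi_i\in[1/2,2]$.

**Part (i).** Append the equations $(2\xi_i-1)(2-\xi_i)=v_i^2$ in new variables $v_i$. This gives $k$ quadratic equations in $r$ variables, with bounded coefficients and all real solutions in $(-3,3)^r$. Apply Theorem 4.1. If there is no solution, then $\rho=\infty$ and $\delta_G=0$. Otherwise $\rho\le r$, so
$$
\delta_G\ge\frac{2M-4r-3}{M+2k+2r}.
$$
This exceeds $2-\varepsilon$ for a suitable $M=O((k+r)/\varepsilon)$.

**Part (ii).** *Step 1: a homogeneous system.* A *constraint* on $x\in\mathbb R^n$ consists of two pairs $b,b'$ of coordinates of $x$ and one further coordinate $z$, with repetitions allowed. It requires
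$$
e:=\|b\|^2-z^2=0,\qquad q:=b\cdot b'=0 .
$$
Taking all five coordinates to be one variable $o$ forces $o=0$. With $b'=(o,o)$ we can then express any equation $x_i^2+x_j^2=x_h^2$. With a new variable for $z$ we can express any equation $x_ix_{i'}+x_jx_{j'}=0$. We can also express $x_i^2\le2x_j^2$, through $x_j^2+x_j^2=v^2$ and $x_i^2+w^2=v^2$ with new variables $v,w$.

Represent $\xi_i$ by $x_i^2/x_0^2$. Impose $x_i^2\le2x_0^2$ and $x_0^2\le2x_i^2$, and introduce $\bar x_0$ with $\bar x_0^2+o^2=x_0^2$. Translate the three types of equation as
$$
x_i^2+o^2=x_0^2,\qquad x_i^2+x_j^2=x_h^2,\qquad x_ix_j+x_0\bar x_0=0 .
$$
If $x_0=0$, all variables vanish. So the resulting constraints $(b_l,b_l',z_l)$ have a nonzero solution exactly when the instance is solvable. At any nonzero solution, some $z_l$ is nonzero.

*Step 2: the graph.* Let $M=m-2$, and use the $n$ variables as edge colors. A *block* has $M$ roots of one color $t$. For each constraint $l$ and root $\alpha$, introduce a vertex color $a_{l\alpha}$ and a private vertex $c_{l\alpha}$, and add:

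- two vertices of color $a_{l\alpha}$, joined to root $\alpha$ by edges with the two colors of $b_l$, and to $c_{l\alpha}$ by edges with the two colors of $b_l'$;
- at every other root, one leaf of color $a_{l\alpha}$ attached by an edge of color $z_l$.

Damp $t$ and every $a_{l\alpha}$ with exponent $L=3M+2$. The largest vertex classes now have $M+2=m$ elements. Let $G$ consist of $N$ blocks with the same edge colors and disjoint vertex colors.

In one block, put
$$
u=t-\sum_{l,\beta}\frac{z_l^2}{a_{l\beta}},\qquad
v_\alpha=u-\sum_l\frac{e_l}{a_{l\alpha}},\qquad
\gamma_{l\alpha}=c_{l\alpha}-\frac{\|b_l'\|^2}{a_{l\alpha}},\qquad
u_\alpha=v_\alpha-\sum_l\frac{q_l^2}{a_{l\alpha}^2\gamma_{l\alpha}} .
$$
Eliminating the vertices of colors $a_{l\alpha}$ leaves diagonal entries $v_\alpha$ at the roots and $\gamma_{l\alpha}$ at the vertices $c_{l\alpha}$. Eliminating the latter leaves $u_\alpha$ at the roots. Therefore, for $0<s<1$, we have $J_G(s)=C\int_{(-1,1)^n} g(x)^Ndx$ with
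$$
g(x)=\int t^{L-s}\prod_{l,\alpha}a_{l\alpha}^{L-(M+2)s}\gamma_{l\alpha}^{-s}\ \prod_\alpha u_\alpha^{-s}\,dt\,da\,d\gamma .
$$
The region of integration is $t,a_{l\alpha},c_{l\alpha}\in(0,1)$, $\gamma_{l\alpha}>0$, $u_\alpha>0$.

*Step 3: unsolvable instances.* We show that $g$ is bounded on $x\neq0$. On the region of integration, $v_\alpha>\max_lq_l^2$. For $v>0$ and $\mu\ge0$,
$$
\int_{\mu/v<\gamma<1}\gamma^{-s}(v-\mu/\gamma)^{-s}d\gamma=\int_{\mu/v<\gamma<1}(v\gamma-\mu)^{-s}d\gamma\le\frac{v^{-s}}{1-s}.
$$
Applying this to each $\gamma_{l\alpha}$ in turn gives
$$
g(x)\lesssim\int\Big(t\prod_{l,\alpha}a_{l\alpha}\Big)^{2M}\prod_\alpha v_\alpha^{-s}\,dt\,da, \tag{3}
$$
over the region where $t,a_{l\alpha}\in(0,1)$ and every $v_\alpha>\max_lq_l^2$.

We have $0\le t-v_\alpha\le F:=2\|x\|^2\sum_{l,\beta}a_{l\beta}^{-1}$. Where $t\ge2F$, each $v_\alpha\ge t/2$, and the integrand in (3) is bounded. Where $t<2F$, the first factor of the integrand is $\lesssim\|x\|^{4M}$. By homogeneity and compactness of the unit sphere, for each $x\ne0$ one of the following holds for some $l$.

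- $|q_l|\gtrsim\|x\|^2$. Then $\prod_\alpha v_\alpha^{-s}\lesssim\|x\|^{-4Ms}$.
- $|e_l|\gtrsim\|x\|^2$. Replace the variable $t$ by $u$. Its range is bounded, because $0\le t-u\le(t-v_1)+(t-v_2)<2$. With $u$ fixed, $v_\alpha$ depends on $a_{l1},\dots,a_{lM}$ only through $e_l/a_{l\alpha}$. The substitution $w=1/a$ shows that $\int_0^1|A-e_l/a|^{-s}da\lesssim|e_l|^{-s}$ uniformly in $A\in\mathbb R$. Hence the integral of $\prod_\alpha v_\alpha^{-s}$ is $\lesssim\|x\|^{-2Ms}$.

In both cases the factor $\|x\|^{4M}$ absorbs the singularity. So $J_G(s)<\infty$ for all $s<1$, and $\delta_G=0$.

*Step 4: solvable instances.* Scale a nonzero solution $x^*$ to be small. For $x$ near $x^*$, put $\epsilon=\|x-x^*\|$, and restrict all $a_{l\alpha}$ and $\gamma_{l\alpha}$ to $(1/4,1/2)$. Then $c_{l\alpha}<1$. Since $e_l$ and $q_l$ vanish at $x^*$, we have $|u_\alpha-u|\le C_0\epsilon$ for a constant $C_0>0$.

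For $2C_0\epsilon<u<3C_0\epsilon$, every $u_\alpha$ is positive and of order $\epsilon$. Also $t<1$, and $t$ is bounded below because some $z_l$ is nonzero at $x^*$. Hence
$$
g(x)\gtrsim\|x-x^*\|^{1-Ms}.
$$
It follows that $J_G(s)=\infty$ whenever $N(Ms-1)\ge n$, so
$$
\delta_G\ge2-\frac2M-\frac{2n}{NM}.
$$
The choice $N=\lceil2n/\varepsilon\rceil$ gives the required gap with a graph of polynomial size. $\square$
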